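\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\poly}{poly}

\title{The Optimal Exponent for Approximating PCA with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In PCA with outliers, one discards $k$ of $n$ points in $\R^d$ so that the rest lie as close as possible to an $r$-dimensional subspace. We show that the complexity of $(1+\eps)$-approximation is governed by the exponent
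\[
E=\min\bigl\{r^{3/2}/\eps,\ r/\eps^2,\ r(d-r)\bigr\}.
\]
We give a deterministic algorithm with running time $(2kr/\eps)^{O(E)}\poly(n,d)$. It makes no assumption on the data and relaxes neither the rank nor the number of outliers. Conversely, for all $r<d$ and all $\eps$ below an absolute constant, we reduce 3-SAT with $E/\mathrm{polylog}\,E$ clauses to the problem. Hence the exponent is optimal up to a factor $E^{o(1)}$ in each of its three regimes, unless 3-SAT with $m$ clauses has a randomized $2^{m^{1-\Omega(1)}}$-time algorithm.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) finds the $r$-dimensional subspace that minimizes the sum of squared distances to a set of points. One singular value decomposition solves it, but one corrupted point can ruin the answer. The \textsc{PCA with Outliers} problem allows $k$ points to be discarded first, as in~(\ref{eq:problem}).
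\begin{equation}\label{eq:problem}
\begin{split}
&\texttt{Input:}\quad p_1,\dots,p_n\in\R^d,\ \text{integers } r,k\\
&\texttt{Minimize:}\quad \textstyle\sum_{i\notin O}\dist(p_i,L)^2\\
&\texttt{Subject to:}\quad L\text{ a linear subspace of dimension } r,\quad O\subseteq\{1,\dots,n\},\ |O|\le k
\end{split}
\end{equation}

The known exact algorithms have the dimension $d$ in the exponent. PCA, however, is used when $d$ is large and $r$ is small, and a solution within a factor $1+\eps$ of the optimum is usually enough. This raises the question of the best possible exponent as a function of $r$, $\eps$ and $d$ together.

\medskip\noindent\textbf{Our Results}
We show that the answer is
\begin{equation}\label{eq:E}
E=E(r,d,\eps)=\min\Bigl\{\frac{r^{3/2}}{\eps},\ \frac{r}{\eps^2},\ r(d-r)\Bigr\}.
\end{equation}

First, we give a deterministic $(1+\eps)$-approximation in time $\min\{n,2kr/\eps\}^{O(E)}\poly(n,d)$ (Theorem~\ref{thm:upper}). The new term is $r^{3/2}/\eps$. In high dimension it improves the known exponents throughout the range $1\ll r\ll\eps^{-2}$. At $r=1/\eps$, for example, the exponent drops from $r^3$ to $r^{5/2}$. The algorithm is also fixed-parameter tractable in $r$, $k$ and $1/\eps$, with no separation condition on the outliers.

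Second, we give a randomized reduction that, for any prescribed $r$, $d$ and $\eps\le\eps_0$, encodes a 3-SAT formula with $E/\mathrm{polylog}\,E$ clauses (Theorem~\ref{thm:lower}). It shows that none of the three terms in~(\ref{eq:E}) can be improved polynomially (Corollary~\ref{cor:lower}), under the following assumption.

\begin{hypothesis}\label{hyp}
There is no $\xi>0$ for which a randomized algorithm decides 3-SAT with $m$ clauses in time $2^{O(m^{1-\xi})}$.
\end{hypothesis}

This is weaker than the randomized Exponential Time Hypothesis (ETH). We avoid ETH itself, since a refutation of it has been announced~\cite{eth}. A weakening of this kind is also used for $k$-means by Karthik and Minzer~\cite{km}.

The power $3/2$ has a simple informal explanation. Take about $N$ nearly isotropic points in dimension $r+s$, with $s\ge r$. The choice of inliers can store about $\min\{N,rs\}$ bits in the best subspace, and it changes the cost by a relative amount of about $r/\sqrt{Ns}$. Setting this amount to $\eps$ and taking $N=rs$ gives $N=r^{3/2}/\eps$. The algorithm strikes the same balance. It guesses $O(rs)$ weighted inliers, keeps their top $r+s$ principal directions, and searches that space exhaustively.

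\subsection{Related works}

Simonov, Fomin, Golovach and Panolan~\cite{refined} solved the problem exactly in time $n^{O(r(d-r))}$. Under ETH they also excluded constant-factor approximation with exponent $o(d)$, using instances with $d=2r$. That lower bound is linear in $r$ and does not involve $\eps$. Their algorithm rests on the following fact.

\begin{proposition}[\cite{bpr}, Theorem 13.22]\label{pr:signs}
The sign vectors attained on $\R^\nu$ by $t$ polynomials of degree at most two can be listed with $t^{\nu+1}2^{O(\nu)}$ arithmetic operations.
\end{proposition}

Hashemian, Arvenaghi and Ardeshir-Larijani~\cite{source}, whose paper is our starting point, describe the candidate outlier sets as cells of a higher-degree Voronoi diagram of subspaces. They state an exact algorithm with exponent $d+O(1)$. Their count treats the bisectors as hyperplanes of $\R^d$, whereas the bisectors lie in a Grassmannian of dimension $r(d-r)$. Remark~\ref{rem:cells} shows that the count fails. Under Hypothesis~\ref{hyp}, Corollary~\ref{cor:lower} excludes such an exponent even for approximation within $1+\Theta(1/\sqrt d)$.

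Dahiya, Fomin, Panolan and Simonov~\cite{dahiya} gave a $(1+\eps)$-approximation in time $n^{O(r\log r/\eps^2)}d^{O(1)}$, as well as algorithms for well-separated outliers. The exponent $O(r^2/\eps)$ follows by combining~\cite{refined} with the fact that the span of some $O(r/\eps)$ inliers contains a near-optimal subspace~\cite{gs}. Other work relaxes the rank or the outlier budget~\cite{bk,dp}, or assumes general position~\cite{hm}.

Like~\cite{dahiya}, we guess a small weighted sample of the inliers. Our $r/\eps^2$ upper bound is essentially their method combined with the sketches of Cohen et al.~\cite{cemmp}. We use the following extension of Batson--Spielman--Srivastava sparsification.

\begin{proposition}[Cohen, Nelson and Woodruff~\cite{cnw}]\label{pr:sparse}
There is a constant $C_0\ge1$ such that the following holds. Let $\sum_i v_iv_i^T\preceq I$ and $\sum_i\|v_i\|^2\le t$, where $t\ge1$, and let $0<\eta<1$. Then there are weights $w_i\ge0$, at most $C_0t/\eta^2$ of them nonzero, with $\|\sum_i(w_i-1)v_iv_i^T\|\le\eta$.
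\end{proposition}

Our reduction starts from the quasi-linear PCP theorem~\cite{bs,dinur}, followed by the standard linear-size reductions to bounded-degree \textsc{Max-Cut}~\cite{py} and a greedy edge colouring.

\begin{proposition}[\cite{bs,dinur,py}]\label{pr:pcp}
There are constants $\Delta$ and $\gamma>0$ and a polynomial-time algorithm with the following behaviour. Given a 3-CNF formula with $m$ clauses, it outputs an integer $\kappa$ and a simple graph on $N=O(m\,\mathrm{polylog}\,m)$ vertices, properly edge-coloured with $\Delta$ colours. The maximum cut is at least $\kappa$ if the formula is satisfiable, and at most $\kappa-\gamma N$ otherwise.
\end{proposition}

\section{Notation}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and $\preceq$ is the semidefinite order. The orthogonal projection onto a subspace $W$ is $P_W$, and $A|_W$ is $P_WAP_W$ viewed as an operator on $W$. A \emph{top-$q$ eigenspace} is the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_q$.

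For $O\subseteq[n]$ and $\Sigma\succeq0$, put
\[
\Sigma_O=\sum_{i\notin O}p_ip_i^T,\qquad \cost(\Sigma,L)=\tr\bigl(\Sigma(I-P_L)\bigr),\qquad \tail(\Sigma)=\sum_{j>r}\lambda_j(\Sigma).
\]
By Ky Fan's principle,
\begin{equation}\label{eq:kyfan}
\min_{L\subseteq W,\ \dim L=r}\cost(\Sigma,L)=\tr\Sigma-\sum_{j\le r}\lambda_j(\Sigma|_W).
\end{equation}
In particular, the optimum of~(\ref{eq:problem}) is $\OPT=\min_{|O|\le k}\tail(\Sigma_O)$. We assume $1\le r<\min\{n,d\}$, $k\ge1$ and $0<\eps\le1$. As in~\cite{refined,source}, the running time of our algorithm counts arithmetic operations and calls to ordinary PCA.

\section{Voronoi cells and sketches}

A subspace determines its outliers, namely the points farthest from it. The first lemma lists the resulting Voronoi cells for the subspaces of a given space $W$. It is the argument of~\cite{refined}, applied inside $W$.

\begin{lemma}\label{lem:cells}
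Let $Z\subseteq[n]$ have size $z$, and let $W$ have dimension $q\ge r$. In time $(z+2)^{O(r(q-r)+1)}\poly(n,d)$ one can list subsets of $Z$ of size $\min\{k,z\}$ with the following property. For every $r$-dimensional $L\subseteq W$, some listed set consists of the points of $Z$ farthest from $L$, with ties broken in some way.
\end{lemma}

\begin{proof}
Let $\bar p_i\in\R^q$ be $P_Wp_i$ in orthonormal coordinates of $W$. Let the columns of $U$ and $U'$ be orthonormal bases of $L$ and of its orthogonal complement in $W$. Then
\[
\dist(p_i,L)^2=\|p_i\|^2-\|U^T\bar p_i\|^2=\dist(p_i,W)^2+\|U'^T\bar p_i\|^2 .
\]
One of these expressions is a quadratic polynomial in $q\min\{r,q-r\}\le 2r(q-r)$ variables. Apply Proposition~\ref{pr:signs} to the pairwise differences of these polynomials, for $i\in Z$. Each sign vector orders $Z$, and we list the $\min\{k,z\}$ largest elements.
\end{proof}

\begin{remark}\label{rem:cells}
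Let $d=2r$, let $e_1,\dots,e_r,f_1,\dots,f_r$ be the standard basis, and take the $n=2r^2$ points $e_a\pm f_b$. For $\sigma\in\{\pm1\}^{r\times r}$, let $L_\sigma$ be spanned by the vectors $e_a+\delta\sum_b\sigma_{ab}f_b$. As $\delta\to0$,
\[
\dist(e_a\pm f_b,L_\sigma)^2=1\mp2\delta\sigma_{ab}+O(\delta^2).
\]
The $r^2$ farthest points therefore determine $\sigma$. This gives $2^{d^2/4}$ cells, which exceeds $n^{O(d)}$.
\end{remark}

Next we confine the outliers to a small set of suspects. The method is the peeling technique of Agarwal, Har-Peled and Yu~\cite{peel}, with layers of locally maximal volume.

\begin{lemma}\label{lem:suspects}
In polynomial time one can find $Z\subseteq[n]$ with $|Z|=O(kr^2/\eps)$ such that some $O\subseteq Z$ with $|O|\le k$ has $\tail(\Sigma_O)\le(1+\eps)\OPT$.
\end{lemma}

\begin{proof}
We first show that any finite family $Y$ of points has a subfamily $B$, of size at most $r+1$, such that
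\begin{equation}\label{eq:layer}
\dist(y,L)^2\le16(r+1)\sum_{b\in B}\dist(b,L)^2
\end{equation}
for all $y\in Y$ and all $r$-dimensional $L$.

Let $\ell=\min\{r+1,\dim\operatorname{span}Y\}$. Choose independent points $B=\{b_1,\dots,b_\ell\}$ such that no single exchange more than doubles their volume. The greedy choice is within a factor $\ell!$ of the maximum volume~\cite{cm}, so polynomially many exchanges suffice.

Write $y=\sum_i c_ib_i+w$ with $w$ orthogonal to $B$, and let $h_i$ be the distance from $b_i$ to the span of the other $b_j$. Exchanging $b_i$ for $y$ multiplies the volume by $(c_i^2+\|w\|^2/h_i^2)^{1/2}$. Hence $|c_i|\le2$ and $\|w\|\le2h_i$ for every $i$.

Put $\beta^2=\sum_{b\in B}\dist(b,L)^2$. If $\ell\le r$, then $w=0$. Otherwise the span of $B$ contains a unit vector orthogonal to $L$, so the least singular value of $(b_1,\dots,b_\ell)$ is at most $\beta$. Take a unit vector $u$ with $\|\sum_i u_ib_i\|\le\beta$. Its largest coordinate shows that $\min_ih_i\le\sqrt{r+1}\,\beta$. In both cases
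\[
\dist(y,L)\le2\sum_i\dist(b_i,L)+\|w\|\le4\sqrt{r+1}\,\beta,
\]
which is~(\ref{eq:layer}).

Now remove $k+\lceil16(r+1)k/\eps\rceil$ such layers from the input, one after another, and let $Z$ be their union. Let $(O^*,L^*)$ be optimal. At most $k$ layers meet $O^*$, so one of the other layers has total squared distance at most $\eps\OPT/(16(r+1)k)$ from $L^*$. By~(\ref{eq:layer}), every point outside $Z$ has squared distance at most $\eps\OPT/k$ from $L^*$. Thus $O=O^*\cap Z$ works.
\end{proof}

Fix this set $Z$ and let $z=|Z|$.

\begin{definition}[Sketches]
For $s\ge r$ and $0<\eta<1$, let $\mathcal F(s,\eta)$ be the set of matrices
\[
\hat\Sigma=\sum_{i\notin Z}p_ip_i^T+\sum_{i\in Z}w_ip_ip_i^T
\]
in which every $w_i$ is a multiple of $\eta/3$ in $[0,6z/\eta]$ and at most $18C_0s/\eta^2$ of the $w_i$ are nonzero. There are at most $(2+z/\eta)^{O(s/\eta^2)}$ choices of weights.
\end{definition}

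\begin{lemma}\label{lem:sketch}
Let $O\subseteq Z$ with $T=\tail(\Sigma_O)>0$, and put $A=\Sigma_O+(T/s)I$. Then some $\hat\Sigma\in\mathcal F(s,\eta)$ satisfies
\begin{equation}\label{eq:sketch}
-\eta A\preceq\hat\Sigma-\Sigma_O\preceq\eta A .
\end{equation}
\end{lemma}

\begin{proof}
For $i\in Z\setminus O$, let $v_i=A^{-1/2}p_i$. Then $\sum_i v_iv_i^T\preceq I$ and
\[
\sum_i\|v_i\|^2\le\sum_j\frac{\lambda_j(\Sigma_O)}{\lambda_j(\Sigma_O)+T/s}\le r+s\le2s .
\]
We change $\sum_i v_iv_i^T$ in three steps, each by at most $\eta/3$ in operator norm. First, delete the vectors with $\|v_i\|^2<\eta/(3z)$. Second, apply Proposition~\ref{pr:sparse} to the rest with accuracy $\eta/3$. The resulting weights satisfy $w_i\|v_i\|^2\le2$, so $w_i\le6z/\eta$. Third, round the weights down to multiples of $\eta/3$. Give weight zero to all other points of $Z$.
\end{proof}

\section{Optimal approximation of PCA with Outliers}

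We will use sketches of accuracy $\eta\approx1/\sqrt r$, which can be far coarser than $\eps$. The next lemma explains why this is enough. Restricting to a top eigenspace of the sketch costs each eigenvalue only an additive amount, however large that eigenvalue is. The lemma is related to the quadratic residual bounds of Mathias~\cite{mathias}.

\begin{lemma}\label{lem:perturb}
Let $A$ and $\hat A$ be positive definite $d\times d$ matrices with $-\eta\hat A\preceq A-\hat A\preceq\eta\hat A$, where $0<\eta\le1/4$. Let $W$ be a top-$q$ eigenspace of $\hat A$ with $q<d$, and let $\theta=\lambda_{q+1}(\hat A)$. Then
\[
\lambda_j(A|_W)\ge\lambda_j(A)-3\eta\theta\qquad\text{for all } j\le q .
\]
\end{lemma}

\begin{proof}
Use blocks with respect to $W\oplus W^\perp$, so that $A_{11}=A|_W$ and $\hat A=\operatorname{diag}(\hat A_1,\hat A_2)$, with $\hat A_1\succeq\theta I$ and $\hat A_2\preceq\theta I$. The hypothesis says that $\|\hat A^{-1/2}A\hat A^{-1/2}-I\|\le\eta$. Reading this block by block gives
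\[
A_{11}\succeq(1-\eta)\hat A_1,\qquad A_{22}\preceq(1+\eta)\theta I,\qquad A_{12}A_{12}^T\preceq\eta^2\theta\hat A_1\preceq\frac{\eta^2\theta}{1-\eta}A_{11}.
\]
Let $\lambda=\lambda_j(A)$. If $\lambda\le(1+2\eta)\theta$, then $\lambda_j(A_{11})\ge(1-\eta)\theta\ge\lambda-3\eta\theta$.

Otherwise put $\phi=\lambda-(1+\eta)\theta>\eta\theta$. The matrix $A-\lambda I$ has at least $j$ nonnegative eigenvalues, and its lower right block is at most $-\phi I$. By the law of inertia, the Schur complement of that block also has at least $j$ nonnegative eigenvalues. This Schur complement is
\[
A_{11}-\lambda I+A_{12}(\lambda I-A_{22})^{-1}A_{12}^T\preceq(1+\psi)A_{11}-\lambda I,\qquad\text{where }\psi=\frac{\eta^2\theta}{(1-\eta)\phi}.
\]
Hence $\lambda_j(A_{11})\ge\lambda/(1+\psi)\ge\lambda-\psi\lambda$. Finally, $\lambda/\phi\le(1+2\eta)/\eta$, so $\psi\lambda\le\eta\theta(1+2\eta)/(1-\eta)\le2\eta\theta$.
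\end{proof}

We choose the parameters as follows.
\begin{equation}\label{eq:params}
\begin{array}{llll}
\text{if } r\le\eps^{-2}: & s=\lceil\sqrt r/\eps\rceil, & \eta=1/(18\lceil\sqrt r\,\rceil), & q=\min\{d,r+s\};\\[2pt]
\text{if } r>\eps^{-2}: & s=r, & \eta=\eps/8, & q=r.
\end{array}
\end{equation}
In both cases $s\ge r$ and $\eta^{-2}=O(r)$.

\begin{lemma}\label{lem:main}
With the parameters~(\ref{eq:params}), for every $O\subseteq Z$ there is $\hat\Sigma\in\mathcal F(s,\eta)$ such that every top-$q$ eigenspace $W$ of $\hat\Sigma$ contains an $r$-dimensional subspace $L$ with
\[
\cost(\Sigma_O,L)\le(1+\eps)\tail(\Sigma_O).
\]
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma_O$ and $T=\tail(\Sigma)$. If $T=0$, give weight $\eta/3$ to a maximal linearly independent subfamily of $(p_i)_{i\in Z\setminus O}$, which has at most $r$ members. The resulting sketch has the same range as $\Sigma$, and $W$ contains this range.

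Now let $T>0$. Take $A$ and $\hat\Sigma$ from Lemma~\ref{lem:sketch}, and put $\hat A=\hat\Sigma+(T/s)I$.

\emph{Case $r\le\eps^{-2}$.} There is nothing to prove if $q=d$, so let $q=r+s<d$. By~(\ref{eq:sketch}) we have $A\preceq2\hat A$, so Lemma~\ref{lem:perturb} applies with $2\eta$ in place of $\eta$. Since $\lambda_{q+1}(\Sigma)\le T/s$, we have $\theta\le(1+\eta)\lambda_{q+1}(A)\le3T/s$. Therefore
\[
\lambda_j(\Sigma|_W)\ge\lambda_j(\Sigma)-18\eta T/s\qquad(j\le r).
\]
By~(\ref{eq:kyfan}), the best subspace of $W$ costs at most $T+18r\eta T/s\le(1+\eps)T$.

\emph{Case $r>\eps^{-2}$.} Take $L=W$, and let $L^*$ be a top-$r$ eigenspace of $\Sigma$. The matrices $Q=P_{L+L^*}-P_L$ and $Q^*=P_{L+L^*}-P_{L^*}$ are projections of rank at most $r$, and $Q-Q^*=P_{L^*}-P_L$. As $L$ is optimal for $\hat\Sigma$, we have $\tr(\hat\Sigma(Q-Q^*))\le0$. By~(\ref{eq:sketch}),
\[
\cost(\Sigma,L)-T\le\tr\bigl((\Sigma-\hat\Sigma)(Q-Q^*)\bigr)\le\eta\tr(AQ)+\eta\tr(AQ^*)\le\eta\bigl(\cost(\Sigma,L)+3T\bigr).
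\]
Thus $\cost(\Sigma,L)\le T(1+3\eta)/(1-\eta)\le(1+\eps)T$.
\end{proof}

\begin{theorem}\label{thm:upper}
A $(1+\eps)$-approximate solution of \textsc{PCA with Outliers} can be computed deterministically in time
\[
\min\{n,\,2kr/\eps\}^{O(E)}\poly(n,d).
\]
\end{theorem}

\begin{proof}
We analyse Algorithm~\ref{alg}.

\begin{algorithm}[h!]
\caption{Approximate \textsc{PCA with Outliers}}\label{alg}
\begin{algorithmic}[1]
\Require points $p_1,\dots,p_n\in\R^d$, rank $r$, number of outliers $k$, accuracy $\eps$
\State $Z\gets$ the set of suspects from Lemma~\ref{lem:suspects}
\If{$E=r(d-r)$}
  \State $\mathcal W\gets\{\R^d\}$
\Else
  \State $\mathcal W\gets$ one top-$q$ eigenspace of each $\hat\Sigma\in\mathcal F(s,\eta)$, with parameters~(\ref{eq:params})
\EndIf
\State $\mathcal O\gets$ all sets listed by Lemma~\ref{lem:cells} for $Z$ and the spaces $W\in\mathcal W$
\State \Return the $O\in\mathcal O$ minimizing $\tail(\Sigma_O)$, and a top-$r$ eigenspace of $\Sigma_O$
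\end{algorithmic}
\end{algorithm}

Let $O\subseteq Z$ be the set given by Lemma~\ref{lem:suspects}. Some $W\in\mathcal W$ contains an $r$-dimensional $L$ with $\cost(\Sigma_O,L)\le(1+\eps)^2\OPT$. This is trivial if $\mathcal W=\{\R^d\}$, and it follows from Lemma~\ref{lem:main} otherwise. Replacing $O$ by the $\min\{k,z\}$ points of $Z$ farthest from $L$ does not increase the cost, and such a set belongs to $\mathcal O$. So the output is a $(1+\eps)^2$-approximation. Running the algorithm with $\eps/3$ gives the ratio $1+\eps$ and multiplies $E$ by at most $9$.

If $E=r(d-r)$, there is a single call to Lemma~\ref{lem:cells}, with exponent $O(E)$. Otherwise~(\ref{eq:params}) gives $s/\eta^2=O(E)$ and $r(q-r)=O(E)$, so the time is $(z+r+2)^{O(E)}\poly(n,d)$. Both $z$ and $r$ are polynomially bounded in $\min\{n,2kr/\eps\}$.
\end{proof}

\section{Randomized Reduction}

We now encode a graph with $N$ vertices in dimension $r+s$, where $N$ is of order $rs$. Each vertex $v$ receives two points $(x_v,\pm y_v)$, and keeping one point of each pair chooses a cut. The cut affects only the off-diagonal block of the matrix $\Sigma_O$. We arrange that the Frobenius norm of this block measures the size of the cut. We then separate the two diagonal blocks by a spectral gap just large enough for second-order perturbation to be accurate.

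Throughout, $\Gamma$ is a graph from Proposition~\ref{pr:pcp}, with vertex set $V$ of size $N$. Implied constants depend only on $\Delta$. For $\sigma\in\{\pm1\}^V$, let $\cut(\sigma)$ be the number of edges whose ends have different signs.

\begin{definition}[Encodings]\label{def:enc}
A \emph{$\delta$-encoding} of $\Gamma$ in dimensions $(r,s)$ consists of vectors $x_v\in\mathbb Z^r$ and $y_v\in\mathbb Z^s$ for $v\in V$, with a common value $\|y_v\|^2=\rho>0$, integers $a\ge0$, $g\ge1$ and $0\le b\le\Delta^2N$, and a number $\mu\ge\sqrt g$ with $\mu^2$ rational. Writing
\[
M(\sigma)=\sum_v\sigma_vx_vy_v^T,\qquad Q(\sigma)=\frac{b+4\cut(\sigma)}{N},
\]
we require the following.
\begin{enumerate}
\item[(i)] For every $\sigma\in\{\pm1\}^V$, we have $\bigl|\,\|M(\sigma)\|_F-\mu\sqrt{Q(\sigma)}\,\bigr|\le\delta\mu$.
\item[(ii)] For some maximum cut $\sigma^*$, we have $\|M(\sigma^*)\|\le\delta g$.
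\item[(iii)] For every $c\in\{0,1,2\}^V$ with $\sum_vc_v=N$, and all $0\preceq G\preceq I_r$ and $0\preceq H\preceq I_s$ with $\tr G=\tr H=t$,
\[
\Bigl|\,at+\sum_vc_v\bigl(x_v^TGx_v-y_v^THy_v\bigr)-gt\,\Bigr|\le\delta\bigl(gt+\mu\sqrt t\,\bigr).
\]
\end{enumerate}
The \emph{strength} of the encoding is $\mu^2/(gN\rho)$.
\end{definition}

An encoding defines an instance in $\R^{r+s}$ with rank $r$ and $k=N$. Its points are the $2N$ \emph{vertex points} $(x_v,\pm y_v)$, together with $aN^2$ copies of the \emph{anchor} $(e_i/N,0)$ for each $i\in[r]$.

\begin{lemma}\label{lem:value}
Let $1/N\le\delta\le1/2$ and $Q^*=\max_\sigma Q(\sigma)$. The instance defined by a $\delta$-encoding has
\[
\OPT=N\rho-\frac{\mu^2}{g}\bigl(Q^*\pm O(\delta)\bigr).
\]
\end{lemma}

\begin{proof}
Note that $Q^*=O(1)$. In any solution, restoring the discarded anchors raises the cost by at most $N\cdot N^{-2}\le\delta\mu^2/g$, and discarding further vertex points does not raise it. So it suffices to consider solutions that keep all anchors and exactly $N$ vertex points.

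For such a solution, let $c_v\in\{0,1,2\}$ be the number of points of $v$ that are kept, and let $\sigma_v\in\{-1,0,1\}$ be the sum of their signs. For an $r$-dimensional subspace $L$, write
\[
\Sigma_O=\begin{pmatrix}aI+\sum_vc_vx_vx_v^T&M(\sigma)\\ M(\sigma)^T&\sum_vc_vy_vy_v^T\end{pmatrix},\qquad
P_L=\begin{pmatrix}I-G&J\\ J^T&H\end{pmatrix}.
\]
Then $0\preceq G\preceq I$ and $0\preceq H\preceq I$, and $\tr P_L=r$ gives $\tr G=\tr H=:t$. From $P_L^2=P_L$ we get $J^TJ=H-H^2$, so $\|J\|_F^2\le t$. The cost is
\[
N\rho+at+\sum_vc_v\bigl(x_v^TGx_v-y_v^THy_v\bigr)-2\tr\bigl(M(\sigma)^TJ\bigr).
\]
Put $\tau=g\sqrt t/\mu$. By (iii),
\begin{equation}\label{eq:cost}
\cost(\Sigma_O,L)-N\rho=\frac{\mu^2}{g}\bigl(\tau^2\pm\delta(\tau^2+\tau)\bigr)-2\tr\bigl(M(\sigma)^TJ\bigr).
\end{equation}

\emph{Lower bound.} The function $\|M(\sigma)\|_F$ is convex on $[-1,1]^V$, so by (i) it is at most $\mu(\sqrt{Q^*}+\delta)$ there. By Cauchy--Schwarz, (\ref{eq:cost}) is at least
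\[
\frac{\mu^2}{g}\Bigl((1-\delta)\tau^2-\bigl(2\sqrt{Q^*}+3\delta\bigr)\tau\Bigr)\ge-\frac{\mu^2}{g}\cdot\frac{(\sqrt{Q^*}+3\delta/2)^2}{1-\delta}=-\frac{\mu^2}{g}\bigl(Q^*+O(\delta)\bigr).
\]

\emph{Upper bound.} Keep the points $(x_v,\sigma^*_vy_v)$. Put $M=M(\sigma^*)$ and $u=\|M\|_F/\mu$, so that $|u-\sqrt{Q^*}|\le\delta$. Take $L=\{(x,M^Tx/g):x\in\R^r\}$. Let $\omega_j$ be the singular values of $M/g$, which are at most $\delta$ by (ii). In the singular bases of $M$,
\[
t=\sum_j\frac{\omega_j^2}{1+\omega_j^2}\le\frac{\|M\|_F^2}{g^2},\qquad
\tr(M^TJ)=g\sum_j\frac{\omega_j^2}{1+\omega_j^2}\ge\frac{\|M\|_F^2}{g(1+\delta^2)} .
\]
Hence $\tau\le u$, and~(\ref{eq:cost}) is at most
\[
\frac{\mu^2}{g}\Bigl((1+\delta)u^2+\delta u-\frac{2u^2}{1+\delta^2}\Bigr)\le-\frac{\mu^2}{g}\bigl(Q^*-O(\delta)\bigr).\qedhere
\]
\end{proof}

We build encodings from incidence vectors. For each colour missing at a vertex, attach a half-edge of that colour to that vertex alone. Let $h$ be the number of half-edges, and let $\mathcal E$ be the set of all edges and half-edges, so that $|\mathcal E|\le\Delta N$. Let $\alpha_v\in\{0,1\}^{\mathcal E}$ be the incidence vector of $v$. Orient the edges, and obtain $\beta_v$ from $\alpha_v$ by negating the edges that leave $v$. For $\sigma\in\{\pm1\}^V$, put $D(\sigma)=\sum_v\sigma_v\alpha_v\beta_v^T$. Then
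\begin{equation}\label{eq:incidence}
\Bigl\|\sum_v\sigma_v\beta_v\Bigr\|^2=h+4\cut(\sigma),\qquad \|D(\sigma)\|_F^2=\Delta(\Delta-1)N+h+4\cut(\sigma).
\end{equation}
The second identity holds because the diagonal of $D(\sigma)$ is $\sum_v\sigma_v\beta_v$, and two distinct members of $\mathcal E$ share at most one vertex. Bounding row and column sums gives $\|D(\sigma)\|\le2\Delta$ and $\|\sum_v\beta_v\beta_v^T\|\le2\Delta$.

We will compress these vectors with random sign matrices, using three standard facts.

\begin{proposition}\label{pr:conc}
Let $\zeta$ be a vector of independent uniform signs. There is an absolute constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every matrix $B$ and $u>0$, $\Pr\bigl[\,\bigl|\|B\zeta\|-\|B\|_F\bigr|>u\|B\|\,\bigr]\le2e^{-c_0u^2}$ \textnormal{\cite{rv}}.
\item[(b)] For every square $H$ with $\|H\|_F\le1$, $\mathbb E\exp\bigl(c_0|\zeta^TH\zeta-\tr H|\bigr)\le2$ \textnormal{(Hanson--Wright; see \cite{rv})}.
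\item[(c)] The set of $s\times s$ matrices of rank at most $j$ and Frobenius norm $1$ contains a $\frac14$-net, in Frobenius norm, of size at most $36^{(2s+1)j}$ \textnormal{\cite{cp}}.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:random}
For every $\delta>0$ there are $K$ and $c_1>0$ such that the following holds. If $r$ and $s$ are multiples of $\Delta$ and $\max\{r,s\}\le N\le c_1rs$, then a randomized polynomial-time construction gives, with probability at least $0.9$, a $\delta$-encoding in dimensions $(r,s)$ of strength at least
\[
\frac{r}{2K\Delta^2\sqrt{N\max\{r,s\}}}.
\]
\end{lemma}

\begin{proof}
Let $R$ be an $r\times\mathcal E$ block-diagonal matrix with one block for each colour. A block has $r/\Delta$ rows, its columns are the members of $\mathcal E$ of that colour, and its entries are independent uniform signs. Define an $s\times\mathcal E$ matrix $S$ in the same way, independently of $R$. Put
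\[
x_v=R\alpha_v,\quad y_v=S\beta_v,\quad \mu=\frac{\sqrt{Nrs}}{\Delta},\quad a=g=K\bigl\lceil\sqrt{N\max\{r,s\}}\,\bigr\rceil,\quad b=\Delta(\Delta-1)N+h .
\]
Each $x_v$ and each $y_v$ is a uniform sign vector, so $\rho=s$, and the strength is $r/(\Delta^2g)$. Also $M(\sigma)=RD(\sigma)S^T$. Below we intersect fewer than ten events, each of probability at least $0.99$. The first is the usual bound $\|R\|=O(\sqrt N)$, which holds because each block has at most $N$ rows and columns~\cite{vershynin}.

\emph{Frobenius norms.} Fix $\sigma$ and write $D=D(\sigma)$. As a linear function of the random signs, $R\mapsto RD$ has operator norm at most $\|D\|=O(1)$, and $\mathbb E\|RD\|_F^2=(r/\Delta)\|D\|_F^2$. Given $R$, the map $S\mapsto RDS^T$ has operator norm at most $\|RD\|=O(\sqrt N)$, and $\mathbb E_S\|RDS^T\|_F^2=(s/\Delta)\|RD\|_F^2$. Apply Proposition~\ref{pr:conc}(a) to both maps with $u=O(\sqrt N)$, large enough for a union bound over all $2^N$ vectors $\sigma$. Since $s\le N$, we obtain
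\begin{equation}\label{eq:frob}
\|M(\sigma)\|_F=\frac{\sqrt{rs}}{\Delta}\|D(\sigma)\|_F\pm O\bigl(\sqrt{sN}+N\bigr)=\mu\sqrt{Q(\sigma)}\pm O(N)\qquad\text{for all }\sigma .
\end{equation}

\emph{The operator norm.} Fix a maximum cut $\sigma^*$ in advance. Given $R$ and unit vectors $u,w$, the number $u^TRD(\sigma^*)S^Tw$ is a sum of independent signs whose coefficient vector has norm $O(\sqrt N)$. Apply Hoeffding's inequality and a union bound over $\frac14$-nets of the two unit spheres, which have at most $9^{r+s}$ pairs. This gives
\begin{equation}\label{eq:op}
\|M(\sigma^*)\|=O\bigl(\sqrt{N\max\{r,s\}}\bigr).
\end{equation}

\emph{The diagonal blocks.} This step follows the restricted isometry arguments for rank-one measurements~\cite{ccg}. Consider the seminorm $\Phi(H)=\sum_v|y_v^THy_v-\tr H|$. Partition $V$ into $\Delta+1$ independent sets of $\Gamma$. Within each of them the $y_v$ are independent. For fixed $H$ with $\|H\|_F=1$, H\"older's inequality and Proposition~\ref{pr:conc}(b) give
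\[
\mathbb E\exp\bigl(c_0\Phi(H)/(\Delta+1)\bigr)\le2^N .
\]
Let $j=\min\{s,\lfloor N/s\rfloor\}\ge1$. The net of Proposition~\ref{pr:conc}(c) has size $e^{O(N)}$, so by Markov's inequality $\Phi=O(N)$ on the whole net.

Let $\Lambda$ be the maximum of $\Phi$ over matrices of rank at most $j$ and Frobenius norm $1$. The difference between such a matrix and its nearest net point is a sum of two matrices of rank at most $j$ and norm at most $1/4$. Hence $\Lambda\le O(N)+\Lambda/2$, and so $\Lambda=O(N)$.

Now let $H\succeq0$. Split its spectral decomposition as $H_1+H_2+\cdots$, taking $j$ eigenvalues at a time in decreasing order. Then $\|H_{i+1}\|_F\le\tr H_i/\sqrt j$. Either there is only one group, or $j\ge N/(2s)$. Therefore
\[
\Phi(H)=O\bigl(N\|H\|_F+\sqrt{Ns}\,\tr H\bigr).
\]
The same holds for the $x_v$, with $r$ in place of $s$. In condition (iii) we have $\tr G=\tr H=t$ and $\|G\|_F,\|H\|_F\le\sqrt t$. Consequently
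\begin{equation}\label{eq:diag}
\Bigl|\sum_vc_v\bigl(x_v^TGx_v-y_v^THy_v\bigr)\Bigr|=O\bigl(N\sqrt t+\sqrt{N\max\{r,s\}}\;t\bigr).
\end{equation}

Finally, $\sqrt{N\max\{r,s\}}\le g/K$ and $N\le\Delta\sqrt{c_1}\,\mu$. For a large integer $K$ and small $c_1$, the bounds (\ref{eq:frob}), (\ref{eq:op}) and (\ref{eq:diag}) therefore give (i), (ii) and (iii). Since $g\le2KN$ and $rs\ge1/c_1$, a small $c_1$ also gives $\mu^2\ge g$.
\end{proof}

Lemma~\ref{lem:random} needs both $r$ and $s$ to exceed a constant. In the remaining cases no compression is required.

\begin{lemma}\label{lem:thin}
For every $\delta>0$ there is $K'$ such that, for all large $N$, the graph $\Gamma$ has explicit $\delta$-encodings
\begin{enumerate}
\item[(a)] in dimensions $(1,|\mathcal E|)$, of strength $1/(\Delta N)$;
\item[(b)] in dimensions $(|\mathcal E|,1)$, of strength at least $1/K'$.
\end{enumerate}
\end{lemma}

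\begin{proof}
In both cases take $b=h$. Condition (i) will hold with no error, by~(\ref{eq:incidence}).

For (a), take $x_v=1$, $y_v=\beta_v$, $a=0$, $g=N$ and $\mu=\sqrt N$, so that $\rho=\Delta$. Then $\|M(\sigma)\|=O(\sqrt N)$, and the left side of (iii) is at most $4\Delta t$. So (ii) and (iii) hold for large $N$.

For (b), let $\ell=\lceil\sqrt N\rceil$. Take $x_v=\ell\beta_v$, $y_v=1$, $a=g=K'N$ and $\mu=\ell\sqrt N$, so that $\rho=1$. Then $\|M(\sigma)\|=O(N)$, and the left side of (iii) is at most $(4\Delta\ell^2+N)t$. So (ii) and (iii) hold for a large integer $K'$, and $\mu^2\ge g$ once $N\ge K'$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $C,c,\eps_0>0$ and a randomized reduction with the following behaviour. Its input consists of integers $1\le r<d$, a rational $\eps\in(0,\eps_0]$, and a 3-CNF formula with $m\ge2$ clauses, where
\[
m(\log m)^C\le c\,E(r,d,\eps).
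\]
In time polynomial in $d$ and the input length, it outputs a rational $\Theta$ and a rational instance of \textsc{PCA with Outliers} in $\R^d$, with rank $r$ and $k\le E$ outliers. With probability at least $0.9$,
\[
\OPT<\Theta\ \text{ if the formula is satisfiable},\qquad \OPT>(1+2\eps)\Theta\ \text{ otherwise}.
\]
\end{theorem}

\begin{proof}
Fix $\delta$ so that the error $O(\delta)$ in Lemma~\ref{lem:value} is less than $\gamma$. Apply Proposition~\ref{pr:pcp}. Its conclusion is preserved if we replace $\Gamma$ by disjoint copies and scale $\kappa$. We may therefore assume that $N$ exceeds any given constant, and also, by the choice of $C$ and $c$, that $N/E$ is below any given positive constant.

We first find a $\delta$-encoding of strength at least $\eps/\gamma$ in dimensions $(r',s')$ with $r'\le r$ and $s'\le d-r$. Let
\[
s=\bigl\lfloor\min\{\sqrt r/\eps,\ \eps^{-2},\ d-r\}\bigr\rfloor,
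\]
so that $E/2\le rs\le E$. Decrease the constant $c_1$ of Lemma~\ref{lem:random} so that $c_1\le1$ and $3K\Delta^2\sqrt{c_1}\le\gamma$. Put $r_0=\max\{2\Delta,4/c_1\}$.

\emph{Case $r,s\ge r_0$.} Round $r$ and $s$ down to multiples $r'\ge r/2$ and $s'\ge s/2$ of $\Delta$. Take copies of $\Gamma$ so that $c_1r's'/2\le N\le c_1r's'$. Then $N\ge\max\{r',s'\}$, and Lemma~\ref{lem:random} gives strength at least
\[
\frac{1}{2K\Delta^2\sqrt{c_1}}\min\Bigl\{\frac1{\sqrt{s'}},\ \frac{\sqrt{r'}}{s'}\Bigr\}\ge\frac{\eps}{2\sqrt2\,K\Delta^2\sqrt{c_1}}\ge\frac\eps\gamma .
\]

\emph{Case $r<r_0$.} Here $E\le r_0^{3/2}/\eps$ and $E\le r_0(d-r)$. As $N/E$ is small, $\Delta N\le\min\{\gamma/\eps,\ d-r\}$, and Lemma~\ref{lem:thin}(a) applies.

\emph{Case $s<r_0$.} Here $E\le2r_0r$, so $\Delta N\le r$. Lemma~\ref{lem:thin}(b) applies if we choose a rational $\eps_0\le\gamma/K'$.

Now take the instance defined by the encoding, and put
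\[
Q_\kappa=\frac{b+4\kappa}{N},\qquad \Theta=N\rho-\frac{\mu^2}{g}(Q_\kappa-\gamma).
\]
If the formula is satisfiable, then $Q^*\ge Q_\kappa$, and Lemma~\ref{lem:value} gives $\OPT<\Theta$. Otherwise $0\le Q^*\le Q_\kappa-4\gamma$. In that case $\Theta\le N\rho$, and
\[
\OPT>\Theta+2\gamma\mu^2/g\ge\Theta+2\eps N\rho\ge(1+2\eps)\Theta .
\]

It remains to reach rank $r$ and dimension $d$. Add $r-r'$ new coordinate axes. On each, place $k+1$ copies of a point whose squared norm exceeds the total squared norm of the old points. For every choice of outliers, the new axes carry the $r-r'$ largest eigenvalues. So the new optimum at rank $r$ equals the old optimum at rank $r'$. Finally, append $d-r-s'$ zero coordinates. Since $k=N\le E\le d^2$, the instance has size polynomial in $d$.
\end{proof}

Because the reduction works for every choice of parameters, the lower bound holds along every polynomial relation between them.

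\begin{corollary}\label{cor:lower}
Assume Hypothesis~\ref{hyp}, and let $\xi\in(0,1)$. No bounded-error algorithm computes a $(1+\eps)$-approximate set of outliers in time $|X|^{O(E^{1-\xi})}$, where $|X|$ is the bit size of the instance. This remains true when the parameters are restricted to
\[
r=\lceil t^{\alpha}\rceil,\qquad \eps=\eps_0/\lceil t^{\beta}\rceil,\qquad d=r+\lceil t^{\chi}\rceil\qquad(t=1,2,\dots),
\]
for any fixed rationals $\alpha,\beta,\chi\ge0$ for which $E$ is unbounded.
\end{corollary}

\begin{proof}
Along such a sequence, $E$ is within a constant factor of a positive power of $t$. Given a formula with $m$ clauses, take the least $t$ with $cE\ge m(\log m)^C$. Then $E=O(m(\log m)^C)$ and $d=m^{O(1)}$. Apply Theorem~\ref{thm:lower}, run the algorithm, and evaluate the cost of its output to polynomially many bits. Comparing with $\Theta$ decides satisfiability with bounded error in time $2^{O(E^{1-\xi}\log m)}\le2^{O(m^{1-\xi/2})}$, contrary to Hypothesis~\ref{hyp}.
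\end{proof}

\section{Conclusion}

We have shown that the exponent of $(1+\eps)$-approximate \textsc{PCA with Outliers} is $\min\{r^{3/2}/\eps,\ r/\eps^2,\ r(d-r)\}$. The algorithm and the reduction are unconditional. Optimality holds under Hypothesis~\ref{hyp}, up to a factor $E^{o(1)}$. In particular, in high dimension the dependence on the rank changes from $r^{3/2}$ to $r$ at $r=\eps^{-2}$. When $d=2r$, accuracy of order $1/\sqrt d$ already requires essentially the exponent of an exact solution.

Our lower bound concerns the total running time, and it does not separate the power of $n$ from a factor depending only on $r$ and $\eps$. We leave open whether time $f(\eps)\poly(n,d)$ is possible for $r=1$. It would also be interesting to find the corresponding exponent for sums of unsquared distances, and for instances satisfying the $\alpha$-gap condition of~\cite{dahiya,source}.

\end{document}
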